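\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{float,amsmath,amssymb,amsthm}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{ass}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{center}
{\Large\textbf{The Cost of Closing the Loop in Stochastic Nonlinear Optimal Control}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study finite horizon control of a nondegenerate diffusion with control-affine dynamics and a quadratic control cost. Path integral methods estimate the optimal control at one state, and the multilevel method of Jasra, Heng, Xu and Bishop reaches mean squared error $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. A controller must act along a whole trajectory. If it restarts such an estimator at every update, then coming within $\epsilon^2$ of the optimal expected cost takes order $\epsilon^{-4}$ operations or more. We construct a controller that achieves this with $\mathcal O(\epsilon^{-2})$ operations over the entire horizon when the running cost is H\"older continuous, and with $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ operations when it is only bounded. The first bound is optimal among sample-and-hold controllers. In dimension three or more the second is optimal among all controllers, including the logarithm. We also show, without the path integral structure and with convex control constraints, that any method costing $\epsilon^{-p}$ at one state, $p>2$, yields a controller of total cost $\epsilon^{-p}\log(\epsilon)^2$, up to a factor polynomial in the dimension, the horizon and a gradient bound.
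\end{abstract}

\section{Introduction}

When the noise and the control cost of a control-affine diffusion are matched, the optimal control is a ratio of path integrals \cite{kappen,thijssen}. One can then estimate it by simulation at the current state, without solving the Hamilton--Jacobi--Bellman (HJB) equation on the whole space. Jasra, Heng, Xu and Bishop \cite{jhxb} combined particle smoothing with multilevel Monte Carlo (MLMC) \cite{giles,heinrich}. They estimate the control at one state with mean squared error (MSE) $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$, apart from a truncation bias that they hold fixed. Other analyses of sampling-based control bound the number of samples needed for one update \cite{yoon}, and recent ones deduce stability or recurrence of the closed loop from such bounds \cite{lei,yoonkim}.

The purpose of these estimates is to steer the system. We therefore ask how much computation is needed, in total, to steer it from time $0$ to time $T$ with an expected cost within $\epsilon^2$ of the optimum. The optimal control is as rough in time as Brownian motion, so it must be updated order $\epsilon^{-2}$ times, with an MSE of order $\epsilon^2$ at a typical update. This suggests that the answer is $\epsilon^{-4}$.

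We show that the answer is $\epsilon^{-2}$ for H\"older running costs, which include the Lipschitz costs of \cite{jhxb}. The whole closed loop, with every bias accounted for, thus has a smaller order of cost than the single estimate in \cite{jhxb}. For running costs that are only bounded, such as obstacle penalties, the answer in dimension $n\ge3$ is $\epsilon^{-2}\log(\epsilon)^2$. Here the logarithmic factor belongs to the problem and not to the method: a single state costs $\mathcal O(\epsilon^{-2})$, but no controller can follow a trajectory at that cost. Finally, the construction turns any pointwise solver of the HJB equation into a controller at almost no extra cost, whether or not a path integral formula is available.

Our levels are time scales of the controlled system. Costs incurred about $h$ time units ahead contribute $\mathcal O(\sqrt h)$ to the present control, and their contribution is smooth on time scale $h$. The distant future is therefore sampled accurately and seldom, and the near future crudely and often.

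The closest earlier work is that of Hutzenthaler, Jentzen, Kruse and Nguyen \cite{hjkn}. Using Heinrich's multilevel method for parametric integration \cite{heinrich,hs}, they approximate the solution of a semilinear heat equation along a given Brownian path at cost $\epsilon^{-2-\delta}$, and they indicate that their arguments extend to gradients. Their scheme interpolates between past and future points of the path, and it relies on error bounds for the solver in H\"older norms. In control the future of the path is unavailable, and the path depends on the earlier Monte Carlo errors. We also allow state-dependent noise, discontinuous costs and arbitrary solvers, and we prove matching lower bounds.

Several of our tools are known. Unbiased simulation by the parametrix is due to \cite{bally,andersson}, and randomized telescoping sums appear in \cite{rhee}. Passing local expansions down a tree is the mechanism of the fast multipole method \cite{greengard}, and graded time grids are standard in discrete hedging \cite{geiss}. For pointwise solvers of equations with gradient-dependent nonlinearities, see \cite{hjk,beretti}.

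Section \ref{sec:problem} defines the problem and the cost model. Section \ref{sec:comp} constructs the controller, and Section \ref{sec:theory} states the complexity theorems. Their proofs are in the appendix.

\section{Closed-loop stochastic optimal control}\label{sec:problem}

Let $T\ge1$ and $m\le n$, and let $W$ be a Brownian motion in $\R^n$. The state and the objective are
\begin{gather*}
dX_t=f(X_t)dt+e(X_t)u_t\,dt+g(X_t)dW_t,\qquad X_0=x_0\in\R^n,\\
\mathcal J(u)=\E\Big[\phi(X_T)+\int_0^T\big\{\ell(X_t)+\tfrac12u_t^\top Ru_t\big\}dt\Big].
\end{gather*}
A control $u$ is progressively measurable, satisfies $\E\int_0^T|u_t|^2dt<\infty$, and takes values in a closed convex set $\mathbb U\subseteq\R^m$ containing $0$. Put $a=gg^\top$. We write $Z$ for the uncontrolled process and $\cL=f^\top\nabla+\frac12\tr(a\nabla^2)$ for its generator. The coefficient matrices are measured in the operator norm.

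\begin{ass}\label{ass:1}
There are $K\ge1$ and $\beta\in[0,1/2]$ such that $f,e,g,\phi$ are bounded by $K$ and $K$-Lipschitz, $\phi\ge0$, $a\ge K^{-1}I_n$, and $R$ is symmetric with $K^{-1}I_m\le R\le KI_m$. The function $\ell$ is Borel, $0\le\ell\le K$, and $|\ell(x)-\ell(y)|\le K|x-y|^\beta$.
\end{ass}

For $\beta=0$ no continuity of $\ell$ is required. Bounded Lipschitz costs are covered by $\beta=1/2$. Define
$$
H(y)=\min_{u\in\mathbb U}\{y^\top u+\tfrac12u^\top Ru\},
$$
and let $\mu(y)$ be the minimizer. Then $\mu=\nabla H$ is $K$-Lipschitz and $\mu(0)=0$.

\begin{ass}\label{ass:2}
The HJB equation
\begin{equation}\label{eq:hjb}
\partial_tv+\cL v+\ell+H(e^\top\nabla v)=0,\qquad v(T,\cdot)=\phi,
\end{equation}
has a bounded continuous solution that lies in $W^{1,2}_{n+3,\mathrm{loc}}([0,T)\times\R^n)$ and satisfies $|\nabla v|\le G$, where $G\ge1$.
\end{ass}

The path integral case is the following.

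\begin{ass}\label{ass:3}
$\mathbb U=\R^m$, and $\gamma eR^{-1}e^\top=a$ for some $\gamma\in[K^{-1},K]$.
\end{ass}

\begin{prop}\label{prop:regret}
Assumptions \ref{ass:1} and \ref{ass:3} imply Assumption \ref{ass:2}, with $G$ depending only on $n,T,K$ and with
$$
v=-\gamma\log\psi,\qquad\psi(t,x)=\E^{t,x}\Big[\exp\Big\{-\frac1\gamma\phi(Z_T)-\frac1\gamma\int_t^T\ell(Z_s)ds\Big\}\Big].
$$
Under Assumptions \ref{ass:1} and \ref{ass:2}, with $Y_t=e(X_t)^\top\nabla v(t,X_t)$, every control satisfies
\begin{equation}\label{eq:regret}
\Reg(u):=\mathcal J(u)-v(0,x_0)=\E\int_0^T\big\{Y_t^\top u_t+\tfrac12u_t^\top Ru_t-H(Y_t)\big\}dt.
\end{equation}
If $u_t=\mu(\hat Y_t)$, then $\Reg(u)\le\frac K2\E\int_0^T|\hat Y_t-Y_t|^2dt$.
\end{prop}

\begin{proof}
By parabolic Sobolev theory \cite[Chapter IV]{lsu} and the It\^o--Krylov formula \cite[Section 2.10]{krylov}, $\psi$ has the stated Sobolev regularity and solves $\partial_t\psi+\cL\psi=\ell\psi/\gamma$. Hence $-\gamma\log\psi$ solves \eqref{eq:hjb}. Moreover $\psi\ge\ee^{-K^2(1+T)}$, and $\nabla\psi$ is bounded by Proposition \ref{prop:rep}(c) below. Identity \eqref{eq:regret} is the It\^o--Krylov formula for $v(t,X_t)$. When $u_t=\mu(\hat Y_t)$, its integrand equals $H(\hat Y_t)+\nabla H(\hat Y_t)^\top(Y_t-\hat Y_t)-H(Y_t)$, which gives the last claim.
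\end{proof}

Thus $v$ is the value function, $0\le v\le K(1+T)$, and $u^*=\mu(e^\top\nabla v)$ is the optimal feedback. We call $\Reg$ the regret. If $\mathbb U=\R^m$ and $R=I_m$, then
\begin{equation}\label{eq:square}
\Reg(u)=\tfrac12\E\int_0^T|u_t-u^*(t,X_t)|^2dt.
\end{equation}

A \emph{controller} is a randomized algorithm that knows the constants above and can evaluate $f,e,g,\ell,\phi,\mu$ at points of its choice. It may observe the current state. Each control value that it outputs is held until the next output. Its \emph{total cost} counts all evaluations, observations, outputs, uniform or Gaussian draws, and real arithmetic operations, including elementary functions. Work done before time $0$ is counted too. We ignore computational delay.

\section{Computation of the feedback control}\label{sec:comp}

\subsection{Standard approach}

The usual controller estimates $u^*(t,X_t)$ afresh at each point of a time grid. By \eqref{eq:square}, regret $\epsilon^2$ requires an average MSE of order $\epsilon^2$. By Theorem \ref{thm:lower}(i), the grid needs order $\epsilon^{-2}$ points. With the estimator of \cite{jhxb} the resulting bound is $\mathcal O(\epsilon^{-4}\log(\epsilon)^2)$, even if its truncation bias is ignored. To do better we must share work between updates. We first find a representation in which the dependence on the current state is explicit.

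\subsection{Parametrix approach}\label{sec:param}

A \emph{sampler} of a function $F$ is a computable function $\hat F(x)$ of $x$ and a random seed, with $\E\hat F(x)=F(x)$. Writing $\|\cdot\|_2$ for the $L^2$ norm and using the same seed at both points, set
$$
\|\hat F\|_{(\beta)}=\sup_x\|\hat F(x)\|_2+\sup_{x\ne x'}\frac{\|\hat F(x)-\hat F(x')\|_2}{|x-x'|^\beta},\qquad b=\frac{1+\beta}2,\qquad\omega(s)=|T-s|^{-b}.
$$
Note that $\|\hat F\|_{(0)}\le3\sup_x\|\hat F(x)\|_2$.

All our controllers follow the vector $U=(w,\nabla w)$ associated with a linear problem
\begin{equation}\label{eq:linear}
w(t,x)=\E^{t,x}\Big[\cE_Tw_T(Z_T)+\int_t^T\cE_sq(s,Z_s)ds\Big],\qquad\cE_s=\exp\Big\{-\int_t^s(\lambda+c(Z_r))dr\Big\}.
\end{equation}
Here $\lambda\ge2$ is a large parameter, $c$ is either $0$ or $\ell/\gamma$, and the source $q$ is available through a sampler $\hat q$. We say that the data have \emph{size} $\sigma$ if $w_T$ is bounded by $\sigma$ and $\sigma$-Lipschitz, and $\|\hat q(s,\cdot)\|_{(\beta)}\le\sigma\omega(s)$ for all $s<T$. The main example is
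\begin{equation}\label{eq:main}
c=\ell/\gamma,\qquad w_T=\ee^{-\phi/\gamma},\qquad q=0,
\end{equation}
for which $w=\ee^{-\lambda(T-t)}\psi$ and $\nabla v=-\gamma\nabla w/w$.

Let $\cN_A$ be the centred Gaussian density with covariance $A$, and put $S=T+1/\lambda$. We will prove that
\begin{equation}\label{eq:rep}
w(t,x)=\int_t^SV(s-t,x;s)\,ds,\qquad V(r,x;s)=\ee^{-\lambda r}\int\cN_{ra(y)}(y-x)\Phi(s,y)\,dy,
\end{equation}
for a function $\Phi$ that has a sampler. For $s>T$ we replace $g$ and $a$ by $I_n$, both here and in the Gaussian step below. These times account for the terminal condition. We set $\Phi(s,\cdot)=0$ for $s\ge S$ and write $\cV=(V,\nabla V)$.

A \emph{Gaussian step} of length $r$ from $x$ draws a standard Gaussian $\xi\in\R^n$ and a fair coin. According to the coin it sets $\zeta=g(x)\xi$ or $\zeta=2K\xi$, and it returns $y=x+\sqrt r\zeta$. The density of $\zeta$ is $\rho_x=\frac12(\cN_{a(x)}+\cN_{4K^2I_n})$. For $j\le1$ and $k\le3$ we have
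$$
\partial_r^j\nabla_x^k\cN_{rA}(y-x)=r^{-j-k/2}\,\mathsf h_{jk}(A,\zeta)\,\cN_{rA}(y-x),
$$
where $\mathsf h_{jk}$ is a tensor of polynomials in $\zeta$ and $A^{-1}$. Define the weights $\Gamma_{jk}(A)=\mathsf h_{jk}(A,\zeta)\cN_A(\zeta)/\rho_x(\zeta)$ and
$$
\mathsf k(r,x)=\ee^{-\lambda r}\Big\{\frac1{2r}\tr\big[(a(x)-a(y))\Gamma_{02}(a(y))\big]+\frac{f(x)^\top\Gamma_{01}(a(y))}{\sqrt r}-c(x)\Gamma_{00}(a(y))\Big\}.
$$
Algorithm \ref{alg:phi} defines the sampler $\hat\Phi$, and $\Phi$ is its mean. The recursion has two stages on average.

\begin{algorithm}
\caption{The sampler $\hat\Phi(t,x)$}\label{alg:phi}
\textbf{Input:} a time $t\in[0,S)\setminus\{T\}$ and a point $x$.
\begin{enumerate}
\item Put $\tau=|T-t|$, draw a standard Gaussian $\xi$, and put $\delta_\tau(x)=w_T(x+\sqrt\tau\xi)-w_T(x)$.
\item If $t>T$, return $\ee^{\lambda\tau}\{\lambda w_T(x+\sqrt{2/\lambda-\tau}\,\xi)-\tau^{-1}(|\xi|^2-n)\delta_\tau(x)\}$.
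\item If $t<T$, compute
$$
\hat q_0(t,x)=\ee^{-\lambda\tau}\Big\{\Big(\frac{\tr[(a(x)-I_n)(\xi\xi^\top-I_n)]}{2\tau}+\frac{f(x)^\top\xi}{\sqrt\tau}\Big)\delta_\tau(x)-c(x)w_T(x+\sqrt\tau\xi)\Big\}.
$$
\begin{enumerate}
\item With probability $1/2$, return $\hat q(t,x)+\hat q_0(t,x)$.
\item Otherwise draw $s\in(t,T)$ with density $\pi(s)=\frac1{16}\tau^{-1/8}\{(s-t)^{-7/8}+(T-s)^{-7/8}\}$, and take an independent Gaussian step of length $s-t$ from $x$ to $y$. With an independent copy $\hat\Phi'$, return
$$
\hat q(t,x)+\hat q_0(t,x)+2\pi(s)^{-1}\mathsf k(s-t,x)\hat\Phi'(s,y).
$$
\end{enumerate}
\end{enumerate}
\end{algorithm}

Since $\E\Gamma_{jk}(a(x))=0$ for $(j,k)\ne(0,0)$, an unbiased estimator of $\partial_r^j\nabla_x^k\{\ee^{\lambda r}V(r,x;s)\}$ is
\begin{equation}\label{eq:der}
r^{-j-k/2}\big\{\Gamma_{jk}(a(y))\hat\Phi(s,y)-\mathbb I_{\{(j,k)\ne(0,0)\}}\Gamma_{jk}(a(x))\hat\Phi(s,x)\big\}.
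\end{equation}
The two values of $\hat\Phi$ share a seed, which is independent of the Gaussian step. The product rule then gives estimators of the derivatives of $\cV$.

\subsection{Multilevel approach}

At level $l\in\{0,\dots,L\}$, partition $[0,T)$ by the points $T(1-i^24^{-l})$, $0\le i\le2^l$. These intervals form a binary tree, and we call those of level $L$ leaves. For an interval $I$ with left endpoint $t_I$ and length $|I|$, put $s_I=t_I+2|I|$ and
$$
U_I(t,x)=\int_{s_I}^\infty\cV(s-t,x;s)ds,\qquad A_I(x)=U_I(t_I,X_{t_I})+\nabla U_I(t_I,X_{t_I})(x-X_{t_I}).
$$
Thus $U_I$ is the part of $U$ that comes from times well beyond $I$, and $A_I$ is its affine approximation at the start of $I$. Both vanish at the root, because $2T\ge S$.

Let $J$ be a child of $I$. Put $\delta t=t_J-t_I$, $\delta x=X_{t_J}-X_{t_I}$ and $(t_\theta,x_\theta)=(t_I+\theta\delta t,X_{t_I}+\theta\delta x)$. Differentiating $U_I(t_\theta,x_\theta)+\nabla U_I(t_\theta,x_\theta)(x-x_\theta)$ in $\theta$ gives $A_J(x)-A_I(x)=\alpha_J+B_J(x-X_{t_J})$, where
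\begin{equation}\label{eq:incr}
\begin{split}
\alpha_J&=(U_J-U_I)(t_J,X_{t_J})+\int_0^1\big\{\delta t\,\partial_tU_I(t_\theta,x_\theta)+(1-\theta)D_\theta\,\delta x\big\}d\theta,\\
B_J&=\nabla(U_J-U_I)(t_J,X_{t_J})+\int_0^1D_\theta\,d\theta,\\
D_\theta&=\delta t\,\partial_t\nabla U_I(t_\theta,x_\theta)+\nabla^2U_I(t_\theta,x_\theta)\delta x.
\end{split}
\end{equation}
These quantities involve no observation later than $t_J$. To estimate them without bias, we draw $\theta$ uniformly, draw $s$ in each time integral as in Lemma \ref{lem:time}, and use \eqref{eq:der}. Algorithm \ref{alg:ml} averages $N_l$ such estimates at level $l$, where
\begin{equation}\label{eq:Nl}
N_l=\lceil2^{L-l}/L\rceil\quad\text{if }\beta=0,\qquad N_l=\lceil2^{L-(1+\beta/2)l}\rceil\quad\text{if }\beta>0.
\end{equation}
In both cases $\sum_l2^lN_l=\mathcal O(2^L)$. The average number of samples per control update therefore stays bounded as the accuracy increases.

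\begin{algorithm}
\caption{Multilevel controller}\label{alg:ml}
\textbf{Input:} a depth $L$ and the data of \eqref{eq:linear}. Set $\hat A_{[0,T)}=0$. At the left endpoint $t$ of each leaf:
\begin{enumerate}
\item Observe $X_t$.
\item For each interval $J$ of level $l\ge1$ with $t_J=t$, in increasing order of level:
\begin{enumerate}
\item let $(\hat\alpha_J,\hat B_J)$ be the average of $N_l$ fresh estimates of \eqref{eq:incr};
\item set $\hat A_J(x)=\hat A_I(x)+\hat\alpha_J+\hat B_J(x-X_t)$, where $I$ is the parent of $J$.
\end{enumerate}
\item For the current leaf $J$, set $\hat U_s=\hat A_J(X_t)$ for all $s\in J$.
\item Convert $\hat U_t$ into an estimate $\hat z_t$ of $\nabla v$ with $|\hat z_t|\le G$, as in Appendix \ref{app:upper}.
\end{enumerate}
\textbf{Output:} the control $\mu(e(X_t)^\top\hat z_t)$, held on the leaf.
\end{algorithm}

\section{Theoretical results}\label{sec:theory}

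Throughout, $\epsilon\in(0,1/2)$. The first result concerns path integral control.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:1} and \ref{ass:3} hold. There is a controller with $\Reg\le\epsilon^2$ whose expected total cost is at most
\begin{itemize}
\item[(i)] $C\epsilon^{-2}$ if $\beta>0$, where $C=C(n,T,K,\beta)$;
\item[(ii)] $C\epsilon^{-2}\log(\epsilon)^2$ if $\beta=0$, where $C=C(n,T,K)$;
\item[(iii)] $n^C\ee^{CT}\epsilon^{-2}\log(\epsilon)^4$ if $\ell$ is $K$-Lipschitz and $g$ is $K$-Lipschitz in the Frobenius norm, where $C=C(K)$.
\end{itemize}
\end{theorem}

The regret is measured against the best continuous-time control. It includes the errors of sampling and of holding the control, and their effect on the trajectory. The rates in (i) and (ii) cannot be improved.

\begin{theorem}\label{thm:lower}
Let $T=1$, $x_0=0$, $f=0$, $e=g=R=I_n$ and $\mathbb U=\R^n$. There are $c_0>0$ and $N_0$, depending only on $n$, such that the following hold for $N\ge N_0$.
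\begin{itemize}
\item[(i)] Let $\ell=0$ and $\phi(x)=\log\{3/(2+\cos x_1)\}$. Every piecewise constant control with at most $N$ jumps on average has $\Reg\ge c_0/N$.
\item[(ii)] Let $n\ge3$ and $\phi=0$. Suppose that, for every smooth $\ell:\R^n\to[0,1]$, a controller evaluates $\ell$ at most $N$ times on average. Then for some such $\ell$ it has
$$
\Reg\ge c_0\frac{\log(N)^2}N.
$$
This holds even if all other operations are free, and the controller observes the state and varies the control continuously.
\end{itemize}
\end{theorem}

Hence the worst-case total cost of regret $\epsilon^2$ is of exact order $\epsilon^{-2}$ for H\"older running costs. For bounded running costs and $n\ge3$ it is of exact order $\epsilon^{-2}\log(\epsilon)^2$. In the latter class $u^*(0,x_0)$ can be estimated with MSE $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2})$, by Proposition \ref{prop:rep}(c). Closing the loop is therefore strictly harder than solving at one state.

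The last result does not use Assumption \ref{ass:3}. A \emph{pointwise solver} of order $p$ and constant $\mathcal C\ge1$ takes $t<T$, $x\in\R^n$ and $\eta\in(0,1]$. At expected cost at most $\mathcal C\eta^{-p}$, it estimates $(v,\nabla v)(t,x)$ with root MSE at most $\eta\sqrt{T/(T-t)}$. In particular, root MSE $\eta$ suffices. The solver may be biased, and its errors need have no regularity in $(t,x)$.

\begin{theorem}\label{thm:transfer}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $p>2$.
\begin{itemize}
\item[(i)] Any pointwise solver of order $p$ and constant $\mathcal C$ yields a controller with $\Reg\le\epsilon^2$ and expected total cost at most $C(nTG)^C\,\mathcal C\,\epsilon^{-p}\log(\epsilon)^2$, where $C=C(K,p)$.
\item[(ii)] There is a controller with $\Reg\le\epsilon^2$ and expected total cost at most $C\epsilon^{-p}$, where $C=C(n,T,K,G,p)$.
\end{itemize}
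\end{theorem}

By (i), if $G$ grows polynomially, then a method that avoids exponential growth in the dimension or the horizon at one state also avoids it in closed loop. By (ii), control constraints and unmatched noise cost at most an arbitrarily small power of $1/\epsilon$.

These are complexity results, and we have not tuned or tested the algorithms numerically. Our constants in Theorem \ref{thm:upper}(i)--(ii) are exponential in a power of $nT$. Degenerate noise is not covered. Theorem \ref{thm:lower}(i) counts control updates rather than evaluations, and we do not determine the logarithmic factor for $\beta=0$ and $n\le2$.

\appendix

\section{Technical results}

Until Appendix \ref{app:lower}, $C$ denotes a constant depending only on $K$, $\beta$ and, where relevant, $p$. The letter $P$ denotes a constant of the form $C(nT)^C$. Both may change from line to line. Changes of norm on tensors are absorbed in $P$. We often use $\omega\ge1/T$ on $[0,S]$. The heat semigroup with generator $\frac12\Delta$ is $\sP_r$.

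\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:transfer}}\label{app:upper}

We rely on two propositions, proved in Appendices \ref{app:rep} and \ref{app:track}. Both suppose that Assumption \ref{ass:1} holds and that the data of \eqref{eq:linear} have size $\sigma$.

\begin{prop}\label{prop:rep}
There is $\lambda_0\le P$ such that, for $\lambda\ge\lambda_0$ and with constants independent of $\lambda$:
\begin{itemize}
\item[(a)] $\|\hat\Phi(s,\cdot)\|_{(\beta)}$ is at most $P\sigma\omega(s)$ for $s<T$, and at most $P\lambda\sigma\omega(s)$ for $s>T$.
\item[(b)] The representation \eqref{eq:rep} holds.
\item[(c)] If $\beta=0$, then $|U|\le P\sigma$, and $U(t,x)$ has an unbiased estimator with $L^2$ norm at most $P\sigma\omega(t)$. If also $w_T=0$, this norm is at most $P\lambda^{-1/8}\sigma\omega(t)$. The estimator uses on average two calls to $\hat q$ and $P$ further operations.
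\end{itemize}
\end{prop}

\begin{prop}\label{prop:track}
Take $\lambda=\lambda_0$. Put $\Lambda=L$ if $\beta=0$ and $\Lambda=1$ otherwise. Let the system be driven by any adapted control bounded by $\bar u\ge1$, which may depend on the estimates computed so far. Then Steps 1--3 of Algorithm \ref{alg:ml} satisfy
$$
\E\int_0^{T(1-4^{-L})}|\hat U_t-U(t,X_t)|^2dt\le P\bar u^C\sigma^2\Lambda^22^{-L}.
$$
On average they use at most $C2^L$ calls to $\hat q$ and $P2^L$ further operations.
\end{prop}

We record two consequences. First, $U$ is linear in $(w_T,q)$. By Proposition \ref{prop:rep}(c), changing $q$ by at most $\eta(T-s)^{-1/2}$ therefore changes $U$ by at most $P\eta$.

Second, the control of Algorithm \ref{alg:ml} is bounded by $\bar u=K^2G$. Each leaf has length at most $2T2^{-L}$, and the last has length $T4^{-L}$. Extend $\hat z$ as a constant on each leaf. Proposition \ref{prop:regret} and the Lipschitz property of $e$ give
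\begin{equation}\label{eq:conv}
\Reg\le C\,\E\int_0^{T(1-4^{-L})}|\hat z_t-\nabla v(t,X_t)|^2dt+PG^C2^{-L}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For (i) and (ii), use the data \eqref{eq:main}. Then $w\ge\underline w:=\ee^{-\lambda_0T-K^2(1+T)}$. Write $\hat U=(\hat U^0,\hat U^1)\in\R\times\R^n$. Let $\hat z$ be the projection of $-\gamma\hat U^1/\max\{\hat U^0,\underline w\}$ onto the ball of radius $G$, so that
\begin{equation}\label{eq:ratio}
|\hat z-\nabla v|\le(\gamma+G)|\hat U-U|/\underline w.
\end{equation}
By Proposition \ref{prop:track} and \eqref{eq:conv}, the regret is $\mathcal O(\Lambda^22^{-L})$ and the cost is $\mathcal O(2^L)$. Choose $2^L$ to be a large multiple of $\epsilon^{-2}$ in case (i), and of $\epsilon^{-2}\log(\epsilon)^2$ in case (ii).

For (iii), work with $\beta=0$ and change the source in \eqref{eq:main} to $q=\lambda_0\psi$. Then $w=\psi$, so we may take $\underline w=\ee^{-K^2(1+T)}$. Proposition \ref{prop:rep}(c) gives $G\le P\ee^{CT}$. Let $F$ be the exponential weight in the definition of $\psi(t,x)$, and let $F_l$ be its Euler approximation with $2^l$ steps. The usual Gronwall estimate for the strong Euler error gives $\|F_l-F\|_2^2\le P\ee^{CT}2^{-l}$. Put
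$$
\hat q=\lambda_0\Big\{F_0+\sum_{l=1}^L2^l\iota_l(F_l-F_{l-1})\Big\}.
$$
The summands are independent, each difference uses one Brownian path, and $\iota_l$ is an independent Bernoulli variable of mean $2^{-l}$. A difference is computed only when $\iota_l=1$.

This sampler has expected cost at most $PL$ and size $\sigma^2\le P\ee^{CT}L$. Its mean differs from $q$ by at most $P\ee^{CT}2^{-L/2}$. Apply Proposition \ref{prop:track} with the source $\E\hat q$, followed by the first consequence above, \eqref{eq:ratio} and \eqref{eq:conv}. We obtain $\Reg\le P\ee^{CT}L^32^{-L}$ at cost $PL2^L$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
We work with $\beta=0$, $c=0$ and $w_T=\phi$. Write $[z]_G$ for the projection onto the ball of radius $G$.

(i) Take $q=\lambda_0v+\ell+H(e^\top\nabla v)$. By \eqref{eq:hjb} and the It\^o--Krylov formula, $w=v$, and we use $\hat z=[\hat U^1]_G$. Let $Q_l$ be the result of inserting into $q$ the output of the solver with $\eta=2^{-l}$, after projecting its gradient. Then $\|Q_l-q\|_2\le PG^C2^{-l}\omega(t)$. With all variables independent, and $Q'_l$ a copy of $Q_l$, put
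$$
\hat q=Q_0+\sum_{l=1}^M\frac{\iota_l}{\pi_l}(Q_l-Q'_{l-1}),\qquad\pi_l=\min\{1,4^{-l}2^{(p-2)(M-l)/2}\},
$$
where $\iota_l$ is Bernoulli with mean $\pi_l$. We have $\sum_l4^{-l}/\pi_l\le C$ and $\sum_l\pi_l2^{pl}\le C2^{(p-2)M}$. Hence $\sigma\le PG^C$, and one call costs at most $P\mathcal C2^{(p-2)M}$ on average. The bias of $\hat q$ is at most $PG^C2^{-M}\omega(t)$. It follows as before that
$$
\Reg\le PG^C(L^22^{-L}+4^{-M})
$$
at cost $P\mathcal C2^L2^{(p-2)M}$. Take the least $L$ and $M$ for which each of the two terms is at most $\epsilon^2/2$.

(ii) By (i), applied with a slightly smaller exponent, it suffices to construct a solver of every order $p>2$. We use the multilevel Picard recursion, as in \cite{hjk}, with the estimator of Proposition \ref{prop:rep}(c). The function $w=\ee^{-\lambda(T-t)}v$ solves \eqref{eq:linear} with source $\Psi(U)$, where
$$
\Psi(U)=\ee^{-\lambda(T-t)}\big\{\ell+H\big(e^\top[\ee^{\lambda(T-t)}U^1]_G\big)\big\}.
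$$
The map $\Psi$ is $K^3G$-Lipschitz for every $\lambda$. Put $\|F\|_*=\sup_{t,x}\|F(t,x)\|_2/\omega(t)$. Let $\mathcal S_0$ be the estimator for the data $(\phi,\Psi(0))$, and let $\mathcal S[\hat q]$ be the one for the data $(0,\hat q)$. Let $D$ bound both $\|\mathcal S_0\|_*$ and $\|U\|_*$.

Fix an integer $\nu$ with $\nu^{p-2}\ge20$. Then fix $\lambda$ so large that $K^3G\|\mathcal S[\hat q]\|_*\le\|\hat q\|_*/(6\nu)$. Set $\tilde U_0=0$. Let $\tilde U_l$ be the average of $(2\nu)^{2l}$ copies of $\mathcal S_0$, plus the sum over $1\le i<l$ of the averages of $(2\nu)^{2(l-i)}$ copies of $\mathcal S[\Psi(\tilde U_i)-\Psi(\tilde U_{i-1})]$. All calls are independent.

The means telescope, so $\E\tilde U_l$ corresponds to the source $\E\Psi(\tilde U_{l-1})$. Adding bias and standard deviations, the errors $d_l=\|\tilde U_l-U\|_*$ satisfy
$$
d_l\le D(2\nu)^{-l}+\frac1{6\nu}\Big\{d_{l-1}+\sum_{i=1}^{l-1}(2\nu)^{i-l}(d_i+d_{i-1})\Big\}.
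$$
Induction gives $d_l\le2D\nu^{-l}$. The expected costs, divided by $(2\nu)^{2l}$, satisfy $\mathfrak c_l\le P+4\sum_{i<l}\mathfrak c_i$. So $\tilde U_l$ costs at most $P(20\nu^2)^l\le P\nu^{pl}$. Multiplying $\tilde U_l$ by $\ee^{\lambda(T-t)}$ gives the required solver.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rep}}\label{app:rep}

For a Gaussian step of length $r$, let $\Pi$ denote a quantity of the form $C\ee^{Cn^3r}(n+|\xi|)^C$. We take $\lambda_0$ so large that each of the finitely many such quantities used below satisfies $\|\Pi\|_2\le P\ee^{\lambda r/2}$.

\begin{lem}\label{lem:step}
For a fixed seed, $\Gamma_{jk}(a(y))$ is bounded by $\Pi$ and is $\Pi$-Lipschitz in $x$. Moreover,
$$
|\Gamma_{jk}(a(y))-\Gamma_{jk}(a(x))|\le\Pi\sqrt r.
$$
\end{lem}

\begin{proof}
Let $A$ lie on the segment from $a(x)$ to $a(y)$. Its eigenvalues are in $[K^{-1},K^2]$, so
$$
\cN_A(\zeta)/\cN_{4K^2I_n}(\zeta)\le(4K^3)^{n/2}\exp\{-3|\zeta|^2/(8K^2)\}.
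$$
This is at most $1$ if $|\zeta|^2\ge C_1n$, for a suitable $C_1=C_1(K)$. Otherwise $\|A-a(x)\|\le C\sqrt{nr}$. The derivative of $\log\cN_A(\zeta)$ in a direction $\dot A$ is at most $C(n+|\zeta|^2)\|\dot A\|$, so in this case
$$
\log\{\cN_A(\zeta)/\cN_{a(x)}(\zeta)\}\le Cn^{3/2}\sqrt r\le1+Cn^3r.
$$
In both cases $\cN_A(\zeta)/\rho_x(\zeta)\le2\ee^{1+Cn^3r}$.

The tensor $\mathsf h_{jk}$ is bounded by $C(n+|\zeta|)^C$. So are the first derivatives of $\mathsf h_{jk}$, $\log\cN_A$ and $\log\rho_x$ with respect to $A$, $a(x)$ and $\zeta$. The maps $\zeta$, $a(x)$ and $a(y)$ are Lipschitz in $x$ with constant $C(1+\sqrt r)(1+|\xi|)$, and $\|a(y)-a(x)\|\le C\sqrt r|\xi|$. The claims follow from the chain rule.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
(a) We have $|\delta_\tau(x)|\le\sigma\sqrt\tau|\xi|$ and
$$
|\delta_\tau(x)-\delta_\tau(x')|\le2\sigma(\sqrt\tau|\xi|)^{1-\beta}|x-x'|^\beta.
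$$
This proves the bound for $s>T$, and it shows that $\|(\hat q+\hat q_0)(t,\cdot)\|_{(\beta)}\le P\sigma\omega(t)$.

The matrix $a(x)-a(y)$ is bounded by $\Pi\sqrt r$ and is $\Pi$-Lipschitz in $x$. Its $\beta$-H\"older constant is therefore at most $\Pi r^{(1-\beta)/2}$. By Lemma \ref{lem:step}, both the supremum and the $\beta$-H\"older constant of $\mathsf k(r,\cdot)$ are at most $\ee^{-\lambda r}\Pi r^{-b}$. Also, $y$ is $\Pi$-Lipschitz in $x$.

Let $\hat F$ be independent of the step, with $\|\hat F(s,\cdot)\|_{(\beta)}\le\omega(s)$. Fix $s\in(t,T)$ and put $r=s-t$. Using $\ee^{-\lambda r/2}\le C(\lambda r)^{-1/8}$ and $b+1/8\le7/8$, we get
\begin{equation}\label{eq:contract}
\frac{\|\mathsf k(r,\cdot)\hat F(s,y(\cdot))\|_{(\beta)}}{\pi(s)}\le P\lambda^{-1/8}\frac{r^{-b-1/8}(T-s)^{-b}}{\pi(s)}\le P\lambda^{-1/8}(T-t)^{7/8-2b}\le P\lambda^{-1/8}\omega(t).
\end{equation}
Choose $\lambda_0\le P$ so that the last bound is at most $\omega(t)/4$. The term of depth $i$ in Algorithm \ref{alg:phi} then has norm at most $2^{-i}P\sigma\omega(t)$, and summing proves (a). Taking expectations gives, for $t<T$,
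\begin{equation}\label{eq:volterra}
\Phi(t,\cdot)=q(t,\cdot)+q_0(t,\cdot)+\int_t^T\mathcal K_{s-t}\Phi(s,\cdot)\,ds,
\end{equation}
where $q_0=\E\hat q_0$ and $\mathcal K_rF(x)=\E[\mathsf k(r,x)F(y)]$.

(b) We apply It\^o's formula to the frozen kernel, in the spirit of \cite{bass}. Fix $s<T$ and a bounded continuous $F$. Let $V_F(t,x)$ be $V(s-t,x;s)$ with $F$ in place of $\Phi(s,\cdot)$. Since $\partial_r\cN_{rA}=\frac12\tr(A\nabla^2\cN_{rA})$,
$$
(\partial_t+\cL-\lambda-c)V_F=\mathcal K_{s-t}F.
$$
By Lemma \ref{lem:step}, $V_F$ is bounded and tends to $F$ locally uniformly as $t\uparrow s$. Therefore
$$
\E^{t,x}[\cE_sF(Z_s)]=V_F(t,x)+\E^{t,x}\int_t^s\cE_r\,\mathcal K_{s-r}F(Z_r)dr.
$$
Each term integrates $F$ against a finite signed measure, so the identity extends to bounded Borel $F$. Take $F=\Phi(s,\cdot)$, integrate over $s$, and use \eqref{eq:volterra}. Fubini's theorem applies because $b<1$. This gives
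\begin{equation}\label{eq:volume}
\int_t^TV(s-t,x;s)ds=\E^{t,x}\int_t^T\cE_s(q+q_0)(s,Z_s)ds.
\end{equation}

Put $w_0=\ee^{-\lambda(T-t)}\sP_{T-t}w_T$. Differentiating the heat kernel shows that $q_0=(\partial_t+\cL-\lambda-c)w_0$. By It\^o's formula, the right side of \eqref{eq:volume} is therefore $w-w_0$. Finally, $\Phi(T+r,\cdot)=\ee^{\lambda r}(\lambda\sP_{2/\lambda-r}-\Delta\sP_r)w_T$. Since $\partial_r\sP_{2r}=\Delta\sP_{2r}$,
$$
\int_T^SV(s-t,\cdot\,;s)ds=\ee^{-\lambda(T-t)}\sP_{T-t}\int_0^{1/\lambda}(\lambda\sP_{2/\lambda}-\Delta\sP_{2r})w_T\,dr=w_0.
$$

(c) The vector $(w_0,\nabla w_0)$ has the unbiased estimator $\ee^{-\lambda\tau}(w_T(x+\sqrt\tau\xi),\tau^{-1/2}\xi\delta_\tau(x))$, with $L^2$ norm at most $P\sigma$. For $s<T$, the vector $\cV(r,x;s)$ has the unbiased estimator
$$
\ee^{-\lambda r}\big(\Gamma_{00}(a(y)),r^{-1/2}\Gamma_{01}(a(y))\big)\hat\Phi(s,y),
$$
with norm at most $P\sigma\ee^{-\lambda r/2}r^{-1/2}(T-s)^{-1/2}$. The integral of $(s-t)^{-1/2}(T-s)^{-1/2}$ over $(t,T)$ is an absolute constant. This justifies differentiating \eqref{eq:rep} and gives $|U|\le P\sigma$. Drawing $s$ from the density $\pi$ and arguing as in \eqref{eq:contract} proves the remaining claims.
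\end{proof}

\subsection{Proof of Proposition \ref{prop:track}}\label{app:track}

Now $\lambda=\lambda_0\le P$. For $t<T$, $s>t$ and $0<\kappa\le2$, define
$$
\varpi_\kappa(s)=\begin{cases}\omega(t)(s-t)^{-\kappa},&|s-T|\ge(T-t)/2,\\ \omega(s)(T-t)^{-\kappa},&\text{otherwise}.\end{cases}
$$
Then $(s-t)^{-\kappa}\omega(s)\le4\varpi_\kappa(s)$. The second piece has integral at most $8\omega(t)(T-t)^{1-\kappa}$, and on it $s-t$ lies between $(T-t)/2$ and $3(T-t)/2$. Consequently, for $h>0$,
\begin{equation}\label{eq:major}
\int_{t+h}^\infty\varpi_\kappa\le C\omega(t)h^{1-\kappa}\quad(\kappa\ge5/4),\qquad\int_t^{t+h}\varpi_\kappa\le C\omega(t)h^{1-\kappa}\quad(\kappa\le1/2).
\end{equation}

\begin{lem}\label{lem:time}
Let $(j,k)\in\{(0,0),(0,1),(0,2),(1,0),(1,1)\}$ and $\kappa=j+k/2+1-b$. The estimator of $\partial_r^j\nabla^k\cV(r,x;s)$ obtained from \eqref{eq:der} has $L^2$ norm at most $P\sigma r^{-\kappa}\omega(s)$.

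Let $\mathcal I\subseteq[t+h,\infty)$ be an interval. If $j+k/2<1$, suppose also that $\mathcal I\subseteq[t+h,t+4h]$. Then $\int_{\mathcal I}\partial_r^j\nabla^k\cV(s-t,x;s)ds$ has an unbiased estimator with $L^2$ norm at most
$$
P\sigma\omega(t)h^{b-j-k/2}.
$$
It uses on average at most $C$ calls to $\hat q$ and $P$ further operations.
\end{lem}

\begin{proof}
For a nonzero pair of indices, the expression in braces in \eqref{eq:der} equals
$$
\Gamma_{jk}(a(y))\{\hat\Phi(s,y)-\hat\Phi(s,x)\}+\{\Gamma_{jk}(a(y))-\Gamma_{jk}(a(x))\}\hat\Phi(s,x).
$$
Conditionally on the step, its $L^2$ norm is at most $\Pi r^{\beta/2}P\sigma\omega(s)$, by Lemma \ref{lem:step} and Proposition \ref{prop:rep}(a). For the zero pair the same bound holds without $r^{\beta/2}$. The most singular power of $r$ comes from the component $\nabla V$ of $\cV$, and it is $r^{-j-(k+1)/2+\beta/2}=r^{-\kappa}$. All surplus powers of $r$ are absorbed by $\ee^{-\lambda r/2}$. This proves the first claim.

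If $j+k/2\ge1$, then $\kappa\in[5/4,2]$. Draw $s$ with density proportional to $\varpi_\kappa$ on $[t+h,\infty)$. This density is piecewise a power, so it can be sampled by inversion. Divide the estimator by the density, and return zero if $s\notin\mathcal I$. The bound follows from \eqref{eq:major}. If $j+k/2<1$, do the same with $\varpi_2$, using $(s-t)^{-\kappa}\le(4h)^{2-\kappa}(s-t)^{-2}$ on $\mathcal I$.
\end{proof}

These bounds also hold for the means, which justifies all differentiations of $U$ and $U_I$ under the integral sign.

\begin{proof}[Proof of Proposition \ref{prop:track}]
Number the intervals of level $l$ backwards from $T$. The $i$th has $T-t_J=Ti^24^{-l}$ and $|J|=T(2i-1)4^{-l}$. Hence a child has at least a quarter of the length of its parent. With $\eta_J=\omega(t_J)|J|^b\le(2/i)^b$, we obtain
\begin{equation}\label{eq:grid}
\sum_{J\text{ of level }l}|J|\eta_J^2\le CT2^{-(1+\beta)l},\qquad\sum_{J\text{ of level }l}\frac{|J|^2}{T-t_J}\le4T2^{-l}.
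\end{equation}
The coefficients and the control are bounded, so $\E|X_t-X_s|^4\le P\bar u^4|t-s|^2$. On a leaf $J$ we split the error as $T_1+T_2$, where
$$
T_1=(\hat A_J-A_J)(X_{t_J}),\qquad T_2=U_J(t_J,X_{t_J})-U(t,X_t).
$$

\textbf{Term $T_1$.} First consider any interval $J$ with parent $I$. The difference $U_J-U_I$ is an integral over $[s_J,s_I]\subseteq[t_J+|I|/2,t_J+2|I|]$. In the other terms of \eqref{eq:incr} we have $s_I\ge t_\theta+|I|$ and $\omega(t_\theta)\le\omega(t_J)$. Apply Lemma \ref{lem:time} to each term. Conditionally on the past, one estimate of $(\alpha_J,|J|^{1/2}B_J)$ has $L^2$ norm at most
$$
P\sigma\eta_J(1+|\delta x|^2/|I|).
$$
At level $l$, the errors $\tilde\alpha_J=\hat\alpha_J-\alpha_J$ and $\tilde B_J=\hat B_J-B_J$ therefore satisfy
\begin{equation}\label{eq:var}
\E|\tilde\alpha_J|^2+|J|\,\E\|\tilde B_J\|_F^2\le P\bar u^C\sigma^2\eta_J^2/N_l,
\end{equation}
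where $\|\cdot\|_F$ is the Frobenius norm.

Now let $J_1\supset\dots\supset J_L=J$ be the chain leading to a leaf. The errors along this chain are martingale differences in the order of computation. The state $X_{t_J}$ depends on them through the control, so the terms $\tilde B_{J_l}(X_{t_J}-X_{t_{J_l}})$ need not be orthogonal. However,
$$
T_1=\sum_{l=1}^L\tilde\alpha_{J_l}+\int_0^{t_J}M_s\,dX_s,\qquad M_s=\sum_{l:\,t_{J_l}<s}\tilde B_{J_l}.
$$
The process $M$ is predictable, and its summands are orthogonal. Apply the It\^o isometry to the noise and the Cauchy--Schwarz inequality to the drift. Since $t_J-t_{J_l}\le|J_l|$,
$$
\E\Big|\int_0^{t_J}M_s\,dX_s\Big|^2\le P\bar u^2\int_0^{t_J}\E\|M_s\|_F^2ds\le P\bar u^2\sum_l|J_l|\,\E\|\tilde B_{J_l}\|_F^2.
$$
Multiply by $|J|$ and sum over the leaves. By \eqref{eq:var}, \eqref{eq:grid} and \eqref{eq:Nl},
$$
\E\int_0^T|T_1|^2dt\le P\bar u^C\sigma^2\sum_{l=1}^L\frac{2^{-(1+\beta)l}}{N_l}\le P\bar u^C\sigma^2\Lambda^22^{-L}.
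$$

\textbf{Term $T_2$.} Let $J$ be a leaf other than the last, and let $t\in J$. Then $\omega(t)\le4\omega(t_J)$ and $|J|\le s_J-t\le2|J|$. Lemma \ref{lem:time} and \eqref{eq:major} give, uniformly in $x$,
$$
|U(t,x)-U_J(t,x)|+|U_J(t,x)-U_J(t_J,x)|\le P\sigma\eta_J.
$$
For the spatial derivative, substitute $s=t_J+(T-t_J)z$ and use $2|J|/(T-t_J)\ge2^{-L}$. We find
$$
|\nabla U_J(t_J,x)|\le\frac{P\sigma}{\sqrt{T-t_J}}\int_{2^{-L}}^\infty z^{b-3/2}|1-z|^{-b}dz\le\frac{P\sigma\Lambda}{\sqrt{T-t_J}}.
$$
Thus $\E|T_2|^2\le P\bar u^C\sigma^2\{\eta_J^2+\Lambda^2|J|/(T-t_J)\}$, and \eqref{eq:grid} gives the required bound.

The cost bound follows from Lemma \ref{lem:time} and $\sum_l2^lN_l\le C2^L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $C$ and the positive constants $c_1,c_2,\dots$ depend only on $n$. We use two standard facts. For an adapted process $h$, the law of $W+\int_0^\cdot h_sds$ has relative entropy at most $\frac12\E\int_0^1|h_s|^2ds$ with respect to Wiener measure. By Pinsker's inequality, relative entropy at most $d$ implies total variation distance at most $\sqrt{d/2}$.

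\begin{proof}[Proof of part (i)]
This adapts the known obstruction to approximating Brownian motion by splines with free knots \cite{creutzig}. The optimal control has first coordinate
$$
u_1^*(t,x)=\partial_1\log(2+\ee^{-(1-t)/2}\cos x_1).
$$
It is smooth with bounded derivatives, and $|\partial_1u_1^*|$ is bounded below on $\{|x_1|\le1\}$. Divide $[0,1]$ into $k$ equal intervals $I_i$, and let $O_i$ be the event
$$
\inf_{z\in\R}\int_{I_i}|u_1^*(t,X_t)-z|^2dt\ge c_1k^{-2}.
$$

Under Wiener measure, the first coordinate of $X$ lies in $[-1,1]$ at the start of $I_i$ with probability at least $2/3$. By Taylor's formula, the increments of $u_1^*(t,X_t)$ on $I_i$ are then a multiple of the Brownian increments, up to an error of order $1/k$ in probability. The multiple is bounded away from zero. By Brownian scaling, for small $c_1$ and $k\ge k_0$, the Wiener probability of $O_i$ is bounded below uniformly in $i$ and $k$. The optimally controlled law has density $\psi(1,X_1)/\psi(0,0)\ge1/3$, so it gives each $O_i$ probability at least some $c_2$.

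By \eqref{eq:square} and the entropy bound with $h=u-u^*$, the law of $X$ under $u$ has relative entropy at most $\Reg(u)$ with respect to the optimal law. We may assume $\Reg(u)\le c_2^2/2$. Then each $O_i$ has probability at least $c_2/2$ under $u$. Take $k=\lceil4N/c_2\rceil$. On average, at least $c_2k/4$ intervals satisfy $O_i$ and have no jump in their interior. By \eqref{eq:square}, $\Reg(u)\ge c_1c_2/(8k)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
We draw $\ell$ at random, independently of $W$ and of the seed of the controller, and bound the average regret $\overline{\Reg}$. We may assume $\overline{\Reg}\le\log(N)^2/N$. The idea is that the control depends on about $\log N$ spatial scales, and that the relevant parts of different scales occupy disjoint regions.

\textbf{The random cost.} Put $M=\lceil8+2\sqrt n\rceil$, $r_j=M^{-j}$ and $L=\lfloor\log N/(8\log M)\rfloor$. For $1\le j\le L$, let $\mathcal Q_j$ be the partition of $D=[1,2)^n$ into cubes of side $r_j$. Write $r_Q$ for the side of a cube $Q$. With independent standard Gaussians $\theta_Q$, define
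$$
\Theta=\sum_{j=1}^L\sum_{Q\in\mathcal Q_j}\sigma_Q\theta_Q\mathbb I_Q,\qquad\sigma_Q^2=\frac L{Nr_Q^2}.
$$
Since $r_L\ge N^{-1/8}$, there are at most $2N^{n/8}$ cubes, and the Gaussian maximal inequality gives
\begin{equation}\label{eq:small}
\E\|\Theta\|_\infty^4\le CN^{-3/2}\log(N)^4.
\end{equation}

Subdivide the cubes of $\mathcal Q_L$ into much smaller equal cells. Given $\theta$, give the cells independent signs $\varsigma\in\{-1,1\}$ with probabilities $\ee^{\varsigma\Theta}/(2\cosh\Theta)$. Fix a smooth function $0\le\chi\le1$, supported in the open unit cube, with integral $1/2$. On each cell let $c$ be $\varsigma/2$ times the rescaled copy of $\chi$, and let $c=0$ outside $D$. Then $\ell=1/2+c$ is smooth and takes values in $[0,1]$.

\textbf{Linearization.} Put $\cG F(t,\cdot)=\int_t^1\sP_{s-t}F(s,\cdot)ds$. Then $\|\cG F\|_\infty\le\|F\|_\infty$ and $\|\nabla\cG F\|_\infty\le2\|F\|_\infty$. We claim that, if the cells are small enough,
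\begin{equation}\label{eq:lin}
\E\big\|u^*+\tfrac14\nabla\cG\Theta\big\|_\infty^2\le CN^{-3/2}\log(N)^4.
\end{equation}

We have $u^*=\nabla\log\psi_c$, where $\psi_c=1-\cG(c\psi_c)$ and $\ee^{-1/2}\le\psi_c\le\ee^{1/2}$. Put $\bar c=\frac14\tanh\Theta$. Then
$$
\psi_c-\psi_{\bar c}=-\cG(c(\psi_c-\psi_{\bar c}))-\cG((c-\bar c)\psi_{\bar c}).
$$
Fix $\theta$ and let the cell size tend to zero. For every $F\in L^1(D)$, $\int F(c-\bar c)\to0$ in probability. For uniformly continuous $F$ this follows from Riemann sums and Chebyshev's inequality, and the general case follows by density. Since $|c-\bar c|\le1$, the supremum over any compact subset of $L^1(D)$ also tends to zero in probability.

For $k\in\{0,1\}$, consider the kernels
$$
y\mapsto\int_t^1\nabla_x^k\cN_{(s-t)I_n}(y-x)\psi_{\bar c}(s,y)ds.
$$
They depend continuously on $(t,x)\in[0,1]\times\R^n$ in $L^1(D)$, because the times $s<t+\eta$ contribute $\mathcal O(\sqrt\eta)$. They also vanish as $|x|\to\infty$, so they form a relatively compact set. Hence $\cG((c-\bar c)\psi_{\bar c})$ and its gradient tend to zero uniformly, in probability. As $|c|\le1/2$, the same holds for $\psi_c-\psi_{\bar c}$, and then for its gradient. By bounded convergence, $\E\|\nabla\log\psi_c-\nabla\log\psi_{\bar c}\|_\infty^2\to0$.

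Finally, $\|\psi_{\bar c}-1\|_\infty\le2\|\bar c\|_\infty$, so $\nabla\log\psi_{\bar c}=-\nabla\cG\bar c+\mathcal O(\|\bar c\|_\infty^2)$. Together with $|\tanh z-z|\le z^2$ and \eqref{eq:small}, this proves \eqref{eq:lin}. We fix such a cell size.

\textbf{Cubes that the path passes but avoids.} For a cube $Q$ of side $r$, let $Q'$ be its translate by $-3r$ in the first coordinate. Call $Q$ \emph{good} if both of the following hold:
\begin{itemize}
\item $X$ stays at distance at least $r$ from $Q$ throughout $[0,1]$;
\item $X$ spends time at least $r^2$ in $Q'$ during $[0,1/2]$.
\end{itemize}
Every point of a good cube is at distance between $r$ and $(3+\sqrt n)r$ from the path. Since $M>3+\sqrt n$, the good cubes of all levels are pairwise disjoint. Let $\Upsilon_j$ be $r_j^2$ times the number of good cubes in $\mathcal Q_j$. The cubes $Q'$ of one level are disjoint, so $\Upsilon_j\le1/2$.

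Suppose first that $X$ is a Brownian motion. Let $\mathcal B$ be the ball of radius $(4+\sqrt n)r$ about the centre of $Q$. It contains $Q'$ and the $r$-neighbourhood of $Q$, and it does not contain the origin. The expected time in $\mathcal B$ during $[0,1/4]$ is at least $r^n/C$. Because $n\ge3$, the expected total time in $\mathcal B$ from any starting point is at most $Cr^2$. So $X$ hits $\mathcal B$ by time $1/4$ with probability at least $r^{n-2}/C$.

Consider the next $2r^2$ time units after this hit. By scaling, the support theorem and compactness of $\partial\mathcal B$, the following event has probability at least $1/C$: the path avoids the $r$-neighbourhood of $Q$, spends time $r^2$ in $Q'$, and ends outside the concentric ball of twice the radius. From there it never returns to $\mathcal B$ with probability at least $1-2^{2-n}\ge1/2$. Hence $Q$ is good with probability at least $r^{n-2}/C$. There are $r^{-n}$ cubes of side $r$, so $\Upsilon_j$ has Wiener expectation at least some $c_3$.

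Now return to the controlled process. By \eqref{eq:square}, \eqref{eq:small} and \eqref{eq:lin},
$$
\E\int_0^1|u_t|^2dt\le4\overline{\Reg}+2\E\|u^*\|_\infty^2\le CN^{-3/4}\log(N)^2.
$$
For $N\ge N_0$, the law of $X$ is therefore within $c_3/2$ of Wiener measure in total variation. It follows that
\begin{equation}\label{eq:good}
\Sigma:=\E\sum_{Q\text{ good}}r_Q^2\in[c_3L/2,\,L/2].
\end{equation}

\textbf{Posterior variance.} An evaluation of $\ell$ reveals at most the sign of one cell, and we suppose that it reveals this sign. Let $\mathcal H$ be generated by the seed, the whole path $W$ and all revealed signs. Then $u$, $X$ and the set of good cubes are $\mathcal H$-measurable. Given the seed and $W$, each query, and the decision to make no more queries, is a function of the earlier answers. The conditional density of $\theta$ given $\mathcal H$ is therefore proportional to its Gaussian density times
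$$
\prod_{\text{queried cells}}\frac{\ee^{\varsigma\Theta}}{2\cosh\Theta}.
$$

Condition also on $\theta_Q$ for every cube that is not good. Because the good cubes are disjoint, their coefficients are now independent. Let $N_Q$ be the number of queried cells in a good cube $Q$. The conditional density $\ee^{-\mathcal W}$ of $\theta_Q$ satisfies $1\le\mathcal W''\le1+\sigma_Q^2N_Q$. Integration by parts gives $\mathrm{Cov}(\theta_Q,\mathcal W'(\theta_Q))=1$ and $\E\mathcal W'(\theta_Q)^2=\E\mathcal W''(\theta_Q)$ under this density. By the Cauchy--Schwarz inequality, the conditional variance of $\sigma_Q\theta_Q$ is at least $1/(\sigma_Q^{-2}+N_Q)$.

For $t\le1/2$ and $x\in Q'$,
$$
\partial_1\cG\mathbb I_Q(t,x)=\int_0^{1-t}\int_Q\frac{y_1-x_1}s\,\cN_{sI_n}(y-x)\,dy\,ds\ge r_Q/C.
$$
Indeed $y_1-x_1\ge2r_Q$, so the integrand is positive, and the times $s\in[r_Q^2/2,r_Q^2]$ already give the bound. A mean squared error is at least the mean conditional variance. Since the path spends time at least $r_Q^2$ in $Q'$ for each good cube,
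\begin{align*}
\E\int_0^1\big|u_t+\tfrac14\nabla\cG\Theta(t,X_t)\big|^2dt
&\ge\frac1C\,\E\sum_{Q\text{ good}}\frac{r_Q^4}{\sigma_Q^{-2}+N_Q}\\
&\ge\frac1C\,\frac{\Sigma^2}{\E\sum_{Q\text{ good}}(\sigma_Q^{-2}+N_Q)}
\ge\frac1C\,\frac{\Sigma^2}{N\Sigma/L+N}.
\end{align*}
The second step is the Cauchy--Schwarz inequality. The third uses disjointness again: each evaluation is counted in at most one $N_Q$. By \eqref{eq:good}, the right side is at least $c_4L^2/N$. Combining this with \eqref{eq:square} and \eqref{eq:lin} gives
$$
2\overline{\Reg}\ge\frac{c_4L^2}{2N}-CN^{-3/2}\log(N)^4.
$$
For $N\ge N_0$, some realization of $\ell$ therefore has regret at least $c_0\log(N)^2/N$.
\end{proof}

\end{document}
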